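# Nonergodic Rates of a Unified Splitting Algorithm: The Role of the Number of Coupling Constraints

Claude

*Autonomous unpublished manuscript*

The generalized splitting scheme of Oré-Albornoz, Mahey and Ocaña-Anaya contains the relaxed proximal ADMM and the Chambolle–Pock algorithm. Its last-iterate Lagrangian gap, evaluated at a saddle point, is known to be $O(k^{-1/2})$. We prove that, for convex problems with a saddle point and $m$ scalar coupling constraints, this gap is $O(k^{-1/2-\varepsilon_m})$ with $\varepsilon_m=1/(1000\,m2^m)$. The primal variables may range over arbitrary Hilbert spaces, and no smoothness or error bound is assumed. The gain in the exponent is small, and we show that it must decay exponentially with $m$. When $m$ is unrestricted, we determine the exact asymptotic worst case $R^2/\sqrt{2e\rho(2-\rho)k}$, where $\rho\in(0,2)$ is the relaxation parameter and $R$ is the initial distance. For multi-block decomposition, the improved rate does not depend on the number or the sizes of the blocks.

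*Keywords:* Splitting methods, ADMM, last iterate, saddle-point gap, worst-case analysis.

*2020 Mathematics Subject Classification:* 90C25, 65K05, 47H05.

## 1. Introduction

Many decomposition models have a large number of variables tied together by a few linear constraints. We consider the problem
$$\min_{(x,z)}\ [f(x)+g(z):\ Ax+Bz=0],\tag{P}$$
where $X,Z,Y$ are real Hilbert spaces, $f$ and $g$ are proper lower semicontinuous convex functions on $X$ and $Z$, and $A:X\to Y$, $B:Z\to Y$ are bounded linear maps. Its Lagrangian function and operator are
$$l(x,z,y)=f(x)+g(z)+\langle y,Ax+Bz\rangle,$$
$$L(x,z,y)=(\partial f(x)+A^*y,\ \partial g(z)+B^*y,\ -Ax-Bz).$$
Throughout the paper we assume that $L$ has a zero $w^*=(x^*,z^*,y^*)$.

Given $\rho\in(0,2)$ and a bounded self-adjoint positive semidefinite operator $P$, we study any sequences satisfying
$$P(w^k-\tilde w^{k+1})\in L(\tilde w^{k+1}),\qquad w^{k+1}=\rho\tilde w^{k+1}+(1-\rho)w^k\qquad(k\ge0).\tag{1}$$
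Oré-Albornoz, Mahey and Ocaña-Anaya [13] obtained their Generalized Splitting Scheme (GSS) from (1) by choosing $P$ so that $f$ and $g$ are treated separately. Put
$$\Delta_k=l(\tilde x^k,\tilde z^k,y^*)-l(x^*,z^*,\tilde y^k),\qquad R=\|w^0-w^*\|_P .$$
Their nonergodic estimate [13, Theorem 5.2], stated in finite dimension, is
$$\Delta_k\le\frac{1+|1-\rho|}{\rho}\,\frac{R^2}{\sqrt{\rho(2-\rho)k}}.\tag{2}$$

The closest earlier results are those of Davis and Yin [6] and Davis [5], who proved bounds of this order, together with $o(k^{-1/2})$ on each fixed instance. Lu and Yang [12] give a related bound for the Chambolle–Pock algorithm. The exponent $1/2$ is optimal for several other error measures: the fixed-point residual (Gu and Yang [9]), the gap maximized over a bounded set (Golowich et al. [8]), and the constraint violation of ADMM, already in dimension three (Chen et al. [4]). Faster last-iterate rates are known when one function is smooth (see Liu and Hu [11]) or when the iteration is modified by anchoring (Sun et al. [14]). Dimension-dependent last-iterate bounds have been obtained for the subgradient method by Beretta et al. [1].

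We keep the iteration and the error measure of (2), and prove two results.

- If $\dim Y\le m$, then, whatever $X$, $Z$ and $P$ are,
$$\Delta_k\le C(m,\rho)\,R^2\,k^{-1/2-\varepsilon_m},\qquad \varepsilon_m=\frac1{1000\,m\,2^m}.\tag{3}$$
- With no restriction on $Y$,
$$\Delta_k\le\Big(1+\frac{C(\rho)}k\Big)\frac{R^2}{\sqrt{2e\,\rho(2-\rho)k}},\tag{4}$$
and the constant $2e$ is the best possible.

We also show that no bound of the form (3) can hold with a gain larger than $Ce^{-cm}$, for absolute constants $C,c>0$. Our lower bounds are worst-case statements, in which the instance depends on $k$.

In Section 2 we show that the coupling acts on the iterates through a skew-symmetric kernel of rank at most $2m$. In Section 3 we deduce that the trajectory, which may be infinite-dimensional, has almost periods governed by $m$ frequencies. Section 4 proves (3) and (4), and Section 5 constructs the worst-case examples. Section 6 treats multi-block problems.

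We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$ hold. In Sections 2–4, constants never depend on the instance or on the iteration count. The distance from a real number $\xi$ to $\mathbb Z$ is denoted by $|\xi|_{\mathbb T}$.

## 2. The reduced sequence associated with the splitting scheme

As in [13, Section 4] and [2], we pass to the variables
$$s_k=P^{1/2}(w^k-w^*),\qquad r_k=s_k-s_{k+1},\qquad a_k^*=r_k/\rho,\qquad a_k=s_k-a_k^*.\tag{5}$$
Thus $a_k=P^{1/2}(\tilde w^{k+1}-w^*)$. Put $\kappa=(2-\rho)/\rho$ and
$$M_i=\langle a_i^*,a_i\rangle,\qquad M_{ij}=\langle a_i^*-a_j^*,a_i-a_j\rangle.$$
Expanding the squares gives
$$\begin{aligned}2\rho M_i&=\|s_i\|^2-\|s_{i+1}\|^2-\kappa\|r_i\|^2,\\ 2\rho M_{ij}&=\|s_i-s_j\|^2-\|s_{i+1}-s_{j+1}\|^2-\kappa\|r_i-r_j\|^2.\end{aligned}\tag{6}$$

For $v\in L(w)$, the subgradient inequalities give $\langle v,w-\bar w\rangle\ge l(x,z,\bar y)-l(\bar x,\bar z,y)$. Set $c_i=A\tilde x^{i+1}+B\tilde z^{i+1}$ and $\eta_i=\tilde y^{i+1}-y^*$. Applying this inequality to (1), we obtain
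$$0\le\Delta_{i+1}\le M_i\le\langle r_i,s_i\rangle/\rho,\tag{7}$$
$$\langle a_i^*,a_i-a_j\rangle\ge\Delta_{i+1}-\Delta_{j+1}+\langle\eta_j,c_i\rangle-\langle\eta_i,c_j\rangle.\tag{8}$$
Adding (8) for $(i,j)$ and $(j,i)$ shows that $M_{ij}\ge0$.

If $R=0$, all the gaps vanish. By homogeneity of (6)–(8), we assume $R=1$ in the proofs of Sections 2–4. Write
$$\theta_k=\|r_k\|,\qquad \chi_k(h)=\|s_k-s_{k+h}\|.$$
By (6), the quantities $\|s_k\|$, $\theta_k$ and $\chi_k(h)$ are nonincreasing in $k$, and
$$\kappa\sum_{i\ge0}\theta_i^2\le1,\qquad \theta_k^2\le\frac1{\kappa(k+1)},\qquad \kappa\sum_{i\ge k}\|r_i-r_{i+1}\|^2\le\theta_k^2.\tag{9}$$

We will use the following condition, for an integer $m\ge1$. It holds automatically if $\dim Y\le m$.

**(H$_m$)** The vectors $\tilde y^k-y^*$, $k\ge1$, lie in a subspace of dimension at most $m$.

**Proposition 2.1.** *Under* (H$_m$), *there are a real skew-symmetric kernel $(\Omega_{ij})_{i,j\ge0}$ of rank at most $2m$ and a symmetric kernel $(E_{ij})$ such that*
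$$|\langle r_i,s_j\rangle-\Omega_{ij}|\le E_{ij},\qquad |\langle s_i,s_j\rangle-\langle s_{i+1},s_{j+1}\rangle|\le E_{ij},\tag{10}$$
$$\sup_{h\ge0}\sum_{i\ge0}E_{i,i+h}\le C(\rho).\tag{11}$$

**Proof.** Take $\Omega_{ij}=\rho(\langle\eta_i,c_j\rangle-\langle\eta_j,c_i\rangle)$. The slacks in (8) for $(i,j)$ and $(j,i)$ add up to $M_{ij}$, so each lies in $[0,M_{ij}]$. Together with (7), this gives
$$|\rho\langle a_i^*,a_j\rangle-\Omega_{ij}|\le\rho(M_{ij}+M_i+M_j).$$
Since $\langle r_i,s_j\rangle=\rho\langle a_i^*,a_j\rangle+\langle r_i,r_j\rangle/\rho$, the inequalities (10) hold with
$$E_{ij}=\rho(M_{ij}+M_i+M_j)+\theta_i\theta_j/\rho+|\langle s_i,s_j\rangle-\langle s_{i+1},s_{j+1}\rangle|.$$
Along a diagonal, the first two terms have bounded sums by (6) and (9). So does the third, because $2\langle s_i,s_{i+h}\rangle=\|s_i\|^2+\|s_{i+h}\|^2-\chi_i(h)^2$ is a combination of bounded monotone sequences. □

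Counting diagonals, we get for any two intervals of indices
$$\sum_{I\times I'}E_{ij}\lesssim |I|+|I'|.\tag{12}$$

## 3. Almost periods of the reduced sequence

### 3.1. Selecting the frequencies

The next proof uses windowed Fourier coefficients and a greedy selection, in the manner of time-frequency analysis (see for instance [10]). Here it is the rank of $\Omega$ that stops the selection.

**Proposition 3.1.** *Assume* (H$_m$) *and let $\beta\in(0,1)$. For every $N\ge1$ there are real numbers $\omega_1,\dots,\omega_m$ such that, for all $k\ge N/2$ and all even $h\ge2$,*
$$\chi_k(h)\le C(m,\rho,\beta)\,N^\beta\Big(\max_{a\le m}|h\omega_a|_{\mathbb T}+\sqrt{h/N}\Big).$$

**Proof.** Since $\chi_k(h)\le2$, we may assume that $N$ is large. Let $K$ and $\ell_*$ be powers of two with $K\asymp N^{\beta/3}$ and $N/32<\ell_*\le N/16$. We may also assume that $h\le\ell_*/4$. Fix a smooth even function $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

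A *center* is an integer $t\in[\ell_*,7\ell_*]$, and a *scale* is a power of two $\ell\in[4K,\ell_*]$. A *packet* is a triple $p=(t,\ell,\xi)$ with $\xi\in\mathbb R/\mathbb Z$. Its window is $I_p=[t-\ell,t+\ell]$. In the complexified space, define
$$\psi^p_j=\ell^{-1}\varphi\big((j-t)/\ell\big)e^{-2\pi\mathrm i\xi j},\qquad S_p=\sum_j\psi_j^ps_j,$$
so that $\|S_p\|\le2$. For windows $I,I'$ of scales $\ell,\ell'$, put $\bar E(I,I')=(\ell\ell')^{-1}\sum_{I\times I'}E_{ij}$.

*Step 1: two estimates.* Let $u$ be a smooth function supported in an interval of length $2\ell_0$, with $|u^{(n)}|\le C_n\ell_0^{-n}$ for all $n\ge0$. Summation by parts shows that the partial sums of $u(j)e^{-2\pi\mathrm i\zeta j}$ are $O(1/|\zeta|_{\mathbb T})$. Repeating it shows that the full sum is $O(\ell_0(\ell_0|\zeta|_{\mathbb T})^{-n})$ for each fixed $n$.

Apply this to $\psi_i^p\overline{\psi_j^{p'}}$ along each diagonal of $I_p\times I_{p'}$, and sum by parts against $\langle s_i,s_j\rangle$. The second inequality in (10) gives
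$$|\langle S_p,S_{p'}\rangle|\lesssim\frac{\bar E(I_p,I_{p'})}{|\xi-\xi'|_{\mathbb T}}+N^{-3}\qquad\text{if }|\xi-\xi'|_{\mathbb T}\ge\frac K{\min(\ell,\ell')}.\tag{13}$$

Next suppose that $|\xi|_{\mathbb T}\ge K/\ell$. Put $\Psi_i^p=\sum_{j\le i}\psi_j^p$ for $i\in I_p$, and $\Psi_i^p=0$ otherwise. Then $|\Psi_i^p|\lesssim1/(\ell|\xi|_{\mathbb T})$ and $S_p=\sum_i\Psi_i^pr_i+O(N^{-3})$. The kernel
$$W_{pp'}=\sum_{i,j}\Psi_i^p\,\overline{\psi_j^{p'}}\,\Omega_{ij}$$
has rank at most $2m$, and the first inequality in (10) gives
$$|W_{pp'}-\langle S_p,S_{p'}\rangle|\lesssim\frac{\bar E(I_p,I_{p'})}{|\xi|_{\mathbb T}}+N^{-3}.\tag{14}$$

*Step 2: the selection.* Call two windows *compatible* if $\bar E(I,I')\le K/N$. Call a window $I$ of scale $\ell$ *regular* if it is compatible with itself and $\ell^{-1}\sum_{I\times[0,8\ell_*]}E_{ij}\le\sqrt K$.

Start with $\Lambda=\{0,\frac12\}$. A packet is *eligible* if its window is regular and compatible with the windows already selected, and
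$$\operatorname{dist}(\xi,\Lambda)\ge K/\ell,\qquad \|S_p\|^2\ge K\ell/N.$$
As long as eligible packets exist, select one of largest scale and add $\pm\xi$ to $\Lambda$. The eligible set only shrinks, so the selected scales are nonincreasing.

Suppose that $m+1$ packets are selected. Adjoin their conjugates $(t,\ell,-\xi)$, whose coefficients have the same norms. The resulting $2m+2$ packets pairwise satisfy the separation in (13). For conjugate pairs this follows from $|2\xi|_{\mathbb T}=2\operatorname{dist}(\xi,\{0,\frac12\})$.

By (13) and (14), a row of $W$ with scale $\ell$ has off-diagonal entries $O(\ell/N)$, and its diagonal entry has modulus at least $(K-O(1))\ell/N$. For large $N$, this matrix of order $2m+2$ is strictly diagonally dominant, contrary to its rank. Hence at most $m$ packets are selected. Let $\omega_1,\dots,\omega_m$ be their frequencies, completed by zeros.

*Step 3: good centers.* Fix a scale $\ell$ and average over the center of $I$. By (11) and (12), the mean of $\bar E(I,I)$ is $O(1/N)$, and the mean of $\ell^{-1}\sum_{I\times[0,8\ell_*]}E_{ij}$ is $O(1)$. If $I'$ is regular, the mean of $\bar E(I,I')$ is $O(\sqrt K/N)$.

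Call a center *good* if its windows at all scales are regular and compatible with the selected windows. By Markov's inequality, the other centers form a proportion $O(K^{-1/2}\log N)$. We can therefore fix $t$ such that $t$ and $t+h$ are both good centers. Since no packet remains eligible, every good center $t'$ satisfies
$$\|S_{(t',\ell,\xi)}\|\le\sqrt{K\ell/N}\qquad\text{whenever }\operatorname{dist}(\xi,\Lambda)\ge K/\ell.\tag{15}$$

*Step 4: reconstruction.* Define smooth functions on $\mathbb R/\mathbb Z$ by
$$H_\ell(\xi)=\prod_{\omega\in\Lambda}\Big(1-\varphi\Big(\frac{\ell|\xi-\omega|_{\mathbb T}}{2K}\Big)\Big),\qquad F_\ell=H_\ell-H_{\ell/2},\qquad F_*=1-H_{\ell_*}.$$
As $H_{2K}=0$, we have $F_*+\sum_\ell F_\ell=1$, the sum being over all scales. The function $F_\ell$ is supported where $K/\ell\le\operatorname{dist}(\xi,\Lambda)\le4K/\ell$, a set of measure $O(K/\ell)$. The function $F_*$ is supported where $\operatorname{dist}(\xi,\Lambda)\le2K/\ell_*$.

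The $n$th derivative of $F_\ell$ is $O((\ell/K)^n)$. Hence its Fourier coefficients of index exceeding $\ell/4$ in modulus have absolute sum $O(N^{-3})$. Extend $s$ by zero to negative indices, and let $F_\ell$ act as a Fourier multiplier. For $|j-t'|\le\ell/4$ we obtain
$$(F_\ell s)_j=\ell\int_0^1F_\ell(\xi)e^{2\pi\mathrm i\xi j}S_{(t',\ell,\xi)}\,d\xi+O(N^{-3}).\tag{16}$$
The same formula holds for $F_*$ with $\ell=\ell_*$.

Put $d=\max_{\omega\in\Lambda}|h\omega|_{\mathbb T}$. Since $h$ is even, $d=\max_a|h\omega_a|_{\mathbb T}$. If $\ell<4h$, use (16) at the centers $t$ and $t+h$ separately. If $\ell\ge4h$, use the center $t$ for both indices. With (15), this gives
$$\|(F_\ell s)_{t+h}-(F_\ell s)_t\|\lesssim K\sqrt{K\ell/N}\times\begin{cases}1,&\ell<4h,\\ d+Kh/\ell,&\ell\ge4h.\end{cases}$$
The contribution of $F_*$ is $O(K(d+Kh/\ell_*))$. Summing the geometric series yields $\chi_t(h)\lesssim K^{5/2}(d+\sqrt{h/N})$. Finally, $\chi_k(h)\le\chi_t(h)$ because $t\le N/2\le k$. □

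### 3.2. Simultaneous approximation

We use the following part of Minkowski's second theorem [3]: the Euclidean successive minima of a full lattice in $\mathbb R^{m+1}$ have product at most $C_m$ times its determinant.

**Proposition 3.2.** *Let $\sigma=2^{-m-1}$. For every $\omega\in\mathbb R^m$ and every real $n\ge1$, there is an integer $j\ge1$ such that*
$$(j/n)^2+\sum_a|j\omega_a|_{\mathbb T}^2\le C(m)\,n^{-\sigma}\,j/n.$$

**Proof.** For bounded $n$, take $j=1$. Otherwise, consider the lattice
$$\Gamma=\{(j/n,\ j\omega-z):\ j\in\mathbb Z,\ z\in\mathbb Z^m\},$$
of determinant $1/n$. Let $e_0$ be the first coordinate vector. Suppose that the open ball $\{v:\|v\|^2<\eta\langle v,e_0\rangle\}$ contains no lattice point. It suffices to prove that $\eta\lesssim n^{-\sigma}$.

Choose independent lattice vectors $v_1,\dots,v_{m+1}$ attaining the successive minima $\mu_1\le\dots\le\mu_{m+1}$. Put $\pi_0=n$ and $\pi_i=n\mu_1\cdots\mu_i$, so that $\pi_{m+1}\le C_m$. For $n>C_m$ we have $\mu_1<1$, and hence $\langle v_1,e_0\rangle\ne0$.

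Let $\Gamma_i$ be generated by $v_1,\dots,v_i$, and let $\gamma_i>0$ be the length of the projection of $e_0$ onto its span. The lattice $\Gamma_i\cap e_0^\perp$ has rank $i-1$ and consists of integer vectors, so its determinant is at least $1$. Consecutive parallel layers of $\Gamma_i$ are at distance at least $1/(n\gamma_i)$. Therefore $\mu_1\cdots\mu_i\ge\det\Gamma_i\ge1/(n\gamma_i)$, that is, $\gamma_i\ge1/\pi_i$.

The empty ball meets the span of $\Gamma_i$ in a ball of radius $\eta\gamma_i/2$. Every point of that span is within $i\mu_i/2$ of $\Gamma_i$. Consequently
$$\eta':=\frac{\eta}{m+1}\le\mu_i\pi_i=\frac{\pi_i^2}{\pi_{i-1}}.$$
Thus $\pi_i/\eta'\ge(\pi_{i-1}/\eta')^{1/2}$ for each $i$. Iterating gives $C_m/\eta'\ge(n/\eta')^\sigma$, which implies $\eta\lesssim n^{-\sigma}$. □

## 4. Rate of convergence

### 4.1. Bounding the gap with finitely many coupling constraints

**Theorem 4.1.** *Let $\rho\in(0,2)$, let $w^*$ be a zero of $L$, and let the sequences* (1) *satisfy* (H$_m$). *Then, for all $k\ge1$,*
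$$0\le\Delta_k\le C(m,\rho)\,\|w^0-w^*\|_P^2\ k^{-\frac12-\frac1{1000\,m\,2^m}}.$$
*In particular, this holds whenever $\dim Y\le m$.*

**Proof.** By (7), it suffices to bound $\langle r_N,s_N\rangle$ for large $N$. Define $Q$ and $\beta$ by
$$Q^{26m+4}=N^{\sigma/4},\qquad N^\beta=Q^{1/4},\qquad \sigma=2^{-m-1}.$$
Then $Q\le N^{1/480}$ and $\beta=1/(32(26m+4)2^m)\ge\varepsilon_m$. We will show that
$$\langle r_N,s_N\rangle\lesssim Q^{-1/4}N^{-1/2}.\tag{17}$$

*Step 1: separated almost periods.* Take the frequencies $\omega$ of Proposition 3.1 and put $b=2\lceil N^{3/4}\rceil$. Apply Proposition 3.2 to $b\omega$ with $n=N/b$. This gives a positive multiple $\ell_0$ of $b$ such that
$$(\ell_0/N)^2+\sum_i|\ell_0\omega_i|_{\mathbb T}^2\lesssim Q^{-26m-4}\ell_0/N.$$
For $a=0,\dots,2m$, let $\ell_a=\lceil Q^{13}\rceil^a\ell_0$. Since $\ell_a/\ell_0\lesssim Q^{26m}$, we have $|\ell_a\omega_i|_{\mathbb T}^2\lesssim\ell_a/N$, and hence
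$$N^{3/4}\le\ell_a\lesssim NQ^{-4},\qquad \chi_k(\ell_a)\lesssim Q^{1/4}\sqrt{\ell_a/N}\quad(k\ge N/2).\tag{18}$$
All indices used below are at least $N/2$, so all steps have length $O(N^{-1/2})$.

*Step 2: a scale at which the trajectory is nearly straight.* Put $u_a=\lceil\sqrt{\ell_a}/Q\rceil$ and $\tau_a=2\lceil Q\sqrt{\ell_a}\rceil$. Choose an integer $t_a$ uniformly in $[N-\ell_a,N-\tau_a]$. Given $t_a$, choose $i_a,j_a$ independently and uniformly in $[t_a,t_a+\tau_a-1]$. The choices for different $a$ are independent. Set
$$\zeta_a=\langle r_{j_a}-r_{i_a},\ s_{j_a}-s_{j_a+u_a}\rangle.$$
We claim that, for some $a$,
$$\mathbb E|\zeta_a|\le u_a/(QN).\tag{19}$$

Suppose not. Since $|\zeta_a|\lesssim u_a/N$, each event $\{|\zeta_a|\ge u_a/(2QN)\}$ has probability $\gtrsim1/Q$.

Consider an entry of $E$ with one index among $i_a,j_a,j_a+u_a$ and the other among $i_{a'},j_{a'},j_{a'}+u_{a'}$. Its expectation is $O(N^{-3/4})$. To see this, fix the offsets of the indices from $t_a$ and $t_{a'}$, and use (11) if $a=a'$ and (12) otherwise. Conditioning on all the above events multiplies this bound by $O(Q^2)$. So there is a realization in which all the events occur and all these entries are $O(Q^2N^{-3/4})$.

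For this realization, define a matrix of order $2m+1$ and rank at most $2m$ by
$$W_{aa'}=\Omega_{j_a,j_{a'}}-\Omega_{i_a,j_{a'}}-\Omega_{j_a,j_{a'}+u_{a'}}+\Omega_{i_a,j_{a'}+u_{a'}}.$$
By (10) and the skew-symmetry of $\Omega$, the entry $W_{aa'}$ is within $O(Q^2N^{-3/4})$ of each of the numbers
$$\langle r_{j_a}-r_{i_a},\,s_{j_{a'}}-s_{j_{a'}+u_{a'}}\rangle,\qquad -\langle r_{j_{a'}}-r_{j_{a'}+u_{a'}},\,s_{j_a}-s_{i_a}\rangle .$$
These are $O(u_{a'}/N)$ and $O(\tau_a/N)$ respectively. Moreover, $Q^2N^{-3/4}=o(\sqrt{\ell_0}/(Q^2N))$. It follows that
$$|W_{aa}|\gtrsim\frac{\sqrt{\ell_a}}{Q^2N},\qquad |W_{aa'}|\lesssim\frac{Q\sqrt{\min(\ell_a,\ell_{a'})}}N.$$
The matrix with entries $N(\ell_a\ell_{a'})^{-1/4}W_{aa'}$ therefore has diagonal entries of modulus $\gtrsim Q^{-2}$ and off-diagonal entries $O(Q^{-9/4})$. It is invertible for large $N$. This contradiction proves (19).

*Step 3: transfer to time $N$.* Fix $a$ satisfying (19) and drop the subscript. Put $\theta=\theta_N$. We may assume that $\theta>Q^{-1/4}N^{-1/2}$, since otherwise (17) is immediate. By the Cauchy–Schwarz inequality and (9),
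$$\mathbb E\Big\|r_j-\frac{s_j-s_{j+u}}u\Big\|^2\le u\,\mathbb E\sum_{k=j}^{j+u-1}\|r_k-r_{k+1}\|^2\lesssim\frac{u^2}{\ell N}\lesssim\frac1{Q^2N}.$$
With (19), this gives $\mathbb E|\langle r_j-r_i,r_j\rangle|\lesssim1/(QN)$. Since $j<N$, we deduce
$$\tau^{-2}\,\mathbb E\,\chi_t(\tau)^2=\mathbb E\langle r_i,r_j\rangle\ge\theta^2-\frac C{QN}.$$
Thus some $t\in[N-\ell,N-\tau]$ satisfies $\chi_t(\tau)\ge\tau(\theta-C/(QN\theta))$. Monotonicity and the triangle inequality give
$$\chi_N(\tau)\ge\chi_{t+\ell}(\tau)\ge\chi_t(\tau)-2\chi_t(\ell).$$
Using (18), we obtain a number $v\ge0$ such that
$$\chi_N(\tau)\ge\tau(\theta-v),\qquad \theta v\lesssim Q^{-3/4}/N.\tag{20}$$
In particular, $v\le\theta/4$ for large $N$.

*Step 4: the last step.* Put $J=\tau/2$. Since $\chi_N(J)\le J\theta$, (20) provides an integer $h\in(J,2J]$ with
$$\chi_N(h)-\chi_N(h-1)\ge\theta-2v.$$
Let $d=s_N-s_{N+h}$ and $\hat d=d/\|d\|$. From (20) we have $J\theta/2\le h\theta-2Jv\le\|d\|\le2J\theta$. Furthermore,
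$$\|d\|-\langle r_N,\hat d\rangle\le\|d-r_N\|=\chi_{N+1}(h-1)\le\chi_N(h-1).$$
Hence $\langle r_N,\hat d\rangle\ge\theta-2v$, and $\|r_N-\theta\hat d\|^2\le4\theta v$. As $h\le\ell$,
$$2\langle d,s_N\rangle=\|s_N\|^2-\|s_{N+h}\|^2+\|d\|^2\le2\chi_N(\ell)+\|d\|^2.$$
Combining these inequalities gives
$$\langle r_N,s_N\rangle\le2\sqrt{\theta v}+\frac{2\chi_N(\ell)}J+J\theta^2\lesssim\frac{Q^{-3/8}+Q^{-3/4}+Q^{-1}}{\sqrt N},$$
which proves (17). □

### 4.2. Bounding the gap with an arbitrary coupling

**Theorem 4.2.** *Let $\rho\in(0,2)$ and let $w^*$ be a zero of $L$. Any sequences satisfying* (1) *obey* (4) *for all $k\ge1$.*

**Proof.** The case $k=1$ follows from (6) and (7). Fix $N\ge1$ and put $n_k=\|s_k\|^2$, $U_k=\kappa N\theta_k^2$ and $p_k=\langle r_k,s_k\rangle\ge0$. We have
$$n_k-n_{k+1}=2p_k-\theta_k^2\ge U_k/N,$$
so that $\sum U_k\le N$ and $\sum p_k\lesssim1$. Also, $\langle r_{k+1}-r_k,s_{k+1}\rangle=p_{k+1}-p_k+\theta_k^2$. Expanding $\|r_{k+1}-r_k-s_{k+1}/(2\kappa N)\|^2\ge0$ and using $M_{k,k+1}\ge0$, we get
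$$U_k-U_{k+1}\ge\kappa^2N\|r_{k+1}-r_k\|^2\ge\kappa(p_{k+1}-p_k)+\frac{U_k}N-\frac{n_k}{4N}.$$

The functions $u(t)=te^{t/2}$ and $v(t)=(1-t/2)e^{t/2}$ are nonnegative on $[0,1]$, and satisfy $u'=u+v$ and $v'=-u/4$. Let $u_k=u(k/N)$, $v_k=v(k/N)$ and $\Phi_k=u_kU_k+v_kn_k$. For $k<N$, the preceding inequalities give
$$\Phi_{k+1}-\Phi_k\le\kappa u_{k+1}(p_k-p_{k+1})+CN^{-2}(U_k+n_k).$$
Since $u_0=0$, we have
$$\sum_{k<N}u_{k+1}(p_k-p_{k+1})\le\sum_{k<N}(u_{k+1}-u_k)p_k\lesssim1/N.$$
As $\Phi_0=1$, it follows that
$$\sqrt{2e\,U_Nn_N}\le\sqrt e\,(U_N+n_N/2)=\Phi_N\le1+C/N.$$
By (7), $\Delta_{N+1}\le\theta_N\|s_N\|/\rho$. The identity $\rho^2\kappa=\rho(2-\rho)$ completes the proof. □

## 5. Worst-case examples

In this section an *ADMM instance* has $X=Z=Y=H$ finite-dimensional, $A=I$, $B=-I$, polyhedral functions $f$ and $g$, the saddle point $w^*=0$, and
$$P(x,z,y)=(x+y,\,0,\,x+y).$$
Iteration (1) is then the relaxed ADMM. In the notation of [13], it is GSS with $\gamma=1$, $\alpha=0$, $M=I$ and $V_1=V_2=0$.

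### 5.1. Realizing a prescribed sequence

Let $H=H_+\oplus H_-$ be an orthogonal decomposition, and write $v=v^++v^-$ and $\bar v=v^+-v^-$. Given $s_0,\dots,s_N\in H$, define $r_k,a_k,a_k^*$ as in (5) for $k<N$, and put
$$y_k=a_k^++(a_k^*)^-,\qquad z_k=a_k^-+(a_k^*)^+.$$
We add an index $\infty$ at which all these vectors vanish. For real numbers $g_k$ with $g_\infty=0$, let
$$B_{ij}=g_j-g_i-\langle y_i,z_j-z_i\rangle.$$
The next statement rests on the usual interpolation of convex functions (see [15]).

**Proposition 5.1.** *If all the $B_{ij}$ are nonnegative, there is an ADMM instance on $H$ with $R=\|s_0\|$ and $\Delta_{k+1}=g_k$ for $0\le k<N$.*

**Proof.** Let $f$ be the indicator function of $H_-$, and let $g(z)=\max_i\{g_i+\langle y_i,z-z_i\rangle\}$. Then $g(z_i)=g_i$ and $y_i\in\partial g(z_i)$ for all $i$. In particular, $0\in L(0)$. If $x^k+y^k=s_k$, the point $\tilde w^{k+1}=(z_k-a_k^*,z_k,y_k)$ satisfies
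$$P(w^k-\tilde w^{k+1})=(a_k^*,0,a_k^*)\in L(\tilde w^{k+1}),$$
because $z_k-a_k^*\in H_-$ and $a_k^*-y_k\in H_+$. Its gap is $g_k$, and $x^{k+1}+y^{k+1}=s_{k+1}$. Start from $w^0=(s_0,0,0)$ and argue by induction. □

For the choice $g_k=M_k/2$, direct expansion gives $B_{i\infty}=B_{\infty i}=M_i/2$ and
$$2B_{ij}=M_{ij}-\Theta_{ij},\qquad \Theta_{ij}=\rho^{-1}\big(\langle\bar s_j,s_{i+1}\rangle-\langle\bar s_i,s_{j+1}\rangle\big).\tag{21}$$

Our sequences will be samples of a smooth curve $c$ at unit time steps. By (6) and the Cauchy–Schwarz inequality, $2\rho M_i$ and $2\rho M_{i,i+h}$ are then at least the integrals, over one step, of
$$-\partial_t\|c(t)\|^2-\kappa\|c'(t)\|^2,\qquad -\partial_t\|c(t+h)-c(t)\|^2-\kappa\|c'(t+h)-c'(t)\|^2.\tag{22}$$
In the two constructions below, constants may depend on all fixed parameters, but not on $N$.

### 5.2. The constant is optimal

**Theorem 5.2.** *For every $\rho\in(0,2)$,*
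$$\lim_{k\to\infty}\sqrt k\,\sup\frac{\Delta_k}{R^2}=\frac1{\sqrt{2e\rho(2-\rho)}},$$
*whether the supremum is taken over all instances of* (1) *with $R>0$ or only over ADMM instances with $R>0$.*

**Proof.** Theorem 4.2 gives the upper bound. For the lower bound, we start near a rotation, remove its periodicity shortly before the end, and then turn the velocity toward the origin. Fix a small $\eta>0$ and put $\omega=(2\kappa)^{-1/2}$.

*Step 1: two stationary curves.* For small $\epsilon,\delta>0$, let
$$C_1(\tau)=\cos(\omega\tau)e^{-\epsilon^2\tau^2/2},\qquad C_2(\tau)=\omega^2\delta^2e^{-\tau^2/(2\delta^2)}+(1-\omega^2\delta^2)e^{-\delta^2\tau^2/2}.$$
These are the Fourier transforms of symmetric probability measures $\mu_1,\mu_2$. Regard $L^2(\mu_i;\mathbb C)$ as a real Hilbert space, and put $\phi_i(\tau)(\xi)=e^{\mathrm i\xi\tau}$. Then $\langle\phi_i(\tau),\phi_i(\tau')\rangle=C_i(\tau-\tau')$. In the direct sum of the two spaces, let $H_+$ consist of the real functions and $H_-$ of the imaginary ones. Thus $\overline{\phi_i(\tau)}=\phi_i(-\tau)$.

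Put $Q_i=1-C_i$ and $D_i=C_i''-C_i''(0)$, so that $Q_i(\tau)\asymp\min(\tau^2,1)$. We choose $\epsilon$, then $\delta$, then $\lambda\ge1$ such that
$$\kappa D_1\le(\tfrac12+\eta)Q_1,\qquad (1-\eta)Q_2\le Q_1,\qquad \kappa D_2\le\lambda Q_2.\tag{23}$$

For the first inequality, write $G=e^{-\epsilon^2\tau^2/2}$. Then
$$D_1=(\omega^2+\epsilon^2)Q_1+2\epsilon^2\omega\tau G\sin\omega\tau+\epsilon^4\tau^2G\cos\omega\tau.$$
Both $\epsilon^2\tau^2G$ and $G\sin^2\omega\tau$ are at most $2Q_1$, so $D_1\le(\omega^2+4\epsilon\omega+3\epsilon^2)Q_1$.

The second inequality holds near zero, uniformly for $\delta\le\epsilon$, because $Q_2\le(\omega^2+\delta^2)\tau^2/2$. It holds near infinity because $Q_1\to1$ and $Q_2\le1$. On the remaining compact set, $Q_2\to0$ uniformly as $\delta\to0$. The third inequality follows from $D_2\lesssim\min(\tau^2,1)$.

*Step 2: the main part of the sequence.* Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(x)=0$ for $x\le-\eta/\lambda$ and $\vartheta(x)=\pi/2$ for $x\ge-\eta/(2\lambda)$. With $\nu=\frac12+2\eta$, define on $[-2,1]$
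$$\alpha_1(x)=e^{-\nu(x+1)/2}\cos\vartheta(x),\qquad \alpha_2(x)=\sqrt{1-\eta}\,e^{-\nu(x+1)/2-(\lambda x+\eta)/2}\sin\vartheta(x).$$
By (23),
$$\sum_i\big(-(\alpha_i^2)'Q_i-\kappa\alpha_i^2D_i\big)\ge\eta\sum_i\alpha_i^2Q_i\gtrsim\min(\tau^2,1).\tag{24}$$

Set $c(t)=\big(\alpha_i(t/N)\phi_i(t/\sqrt N)\big)_{i=1,2}$. With $x=t/N$, $x'=(t+h)/N$ and $\tau=h/\sqrt N$, we have
$$\|c(t+h)-c(t)\|^2=\sum_i\big(\alpha_i(x)^2+\alpha_i(x')^2\big)Q_i(\tau)+\sum_i\big(\alpha_i(x)-\alpha_i(x')\big)^2C_i(\tau),$$
$$\|c'(t+h)-c'(t)\|^2=\frac1N\sum_i\big(\alpha_i(x)^2+\alpha_i(x')^2\big)D_i(\tau)+O\big(N^{-3/2}\min(\tau^2,1)\big).$$
The last sum in the first formula has $t$-derivative $O(N^{-2}\min(\tau^2,1))$. By (24), the second expression in (22) is therefore $\gtrsim N^{-1}\min(\tau^2,1)$ for large $N$. Letting $\tau\to\infty$ in (24) shows in the same way that the first expression is positive.

Put $s_k=c(k-1/\rho)$ for $-N\le k\le1$, and $g_k=M_k/2$ for $k\le0$. Then $M_i\ge0$ and $M_{ij}\gtrsim N^{-2}$ for distinct $i,j\le0$. Moreover,
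$$\langle\overline{c(t)},c(t')\rangle=\sum_i\alpha_i(t/N)\,\alpha_i(t'/N)\,C_i\big((t+t')/\sqrt N\big).$$
If $t,t'\ge-\eta N/(2\lambda)$, this depends only on $t+t'$. Hence $\Theta_{ij}=0$ when all four times in (21) lie in this range. Otherwise both terms of $\Theta_{ij}$ are $O(N^{-3})$, by the Gaussian decay of the $C_i$. Thus $B_{ij}\ge0$ for all $i,j\in\{-N,\dots,0,\infty\}$. We also have
$$a_k=c(k)+O(1/N),\qquad a_k^*=-c'(k)/\rho+O(1/N)\qquad(k\le0).\tag{25}$$

*Step 3: the final turn.* Put
$$\alpha=\alpha_2(0),\qquad \theta=\frac{\alpha\|\phi_2'(0)\|}{\sqrt N},\qquad e_+=\phi_2(0)\in H_+,\qquad e_-=-\frac{\phi_2'(0)}{\|\phi_2'(0)\|}\in H_-.$$
For $\xi\in\mathbb C$, write $[\xi]=\theta(\operatorname{Re}\xi\,e_-+\operatorname{Im}\xi\,e_+)$. Then $r_0=[1]+O(1/N)$. Fix $J$ so large that $\zeta=(1-\eta/J)e^{\mathrm i\pi/(2J)}$ satisfies $|\zeta|^2+\kappa|1-\zeta|^2<1$. Continue the sequence with the steps
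$$r_j=r_0+[\zeta^j-1],\qquad j=1,\dots,J.$$

Consider the planar sequence $\hat s_j=[\zeta^j/(1-\zeta)]$, and mark the associated quantities with hats. It has $\hat\Theta_{ij}=0$. With $\hat g_j=\hat M_j/2$, formulas (6) and (21) give $\hat B_{ij}\gtrsim1/N$ for distinct $i,j\in\{0,\dots,J\}$. By construction,
$$a_j^*-a_0^*=\hat a_j^*-\hat a_0^*,\qquad a_j-a_0=\hat a_j-\hat a_0+O(1/N).\tag{26}$$
Define $g_j=g_0+\langle y_0,z_j-z_0\rangle+\hat B_{0j}$. For distinct $i,j\in\{0,\dots,J\}$, we then have
$$B_{ij}=\hat B_{0j}-\hat B_{0i}-\langle y_i-y_0,z_j-z_i\rangle=\hat B_{ij}+O(N^{-3/2})\gtrsim1/N.$$

It remains to compare $j\in\{1,\dots,J\}$ with $k<0$ or $k=\infty$. We use the identities
$$B_{jk}=B_{j0}+B_{0k}+\langle y_0-y_j,z_k-z_0\rangle,\qquad B_{kj}=B_{k0}+B_{0j}+\langle y_0-y_k,z_j-z_0\rangle.$$
It suffices to bound both inner products below by $-CN^{-3/2}$.

For $k<0$, put $\tau=-k/\sqrt N$, $\mu=\min(\tau,1)$ and $q=-\alpha_2(k/N)C_2'(\tau)\ge0$. By (25),
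$$\langle e_-,a_k-a_0\rangle=\frac q{\|\phi_2'(0)\|}+O(N^{-1}),\qquad \langle e_+,a_k^*-a_0^*\rangle=O(qN^{-1/2}+N^{-1}),$$
$$\langle e_+,a_0-a_k\rangle=\alpha Q_2(\tau)+O(\mu N^{-1/2}+N^{-1}),\qquad \|a_k^*-a_0^*\|\lesssim\mu N^{-1/2}+N^{-1}.$$
These estimates also hold for $k=\infty$, with $q=0$ and $\mu=Q_2(\tau)=1$. Combining them with (26), we get
$$\langle y_0-y_j,z_k-z_0\rangle=\frac{(1-\operatorname{Re}\zeta^j)\,\theta q}{\rho\|\phi_2'(0)\|}+O(qN^{-1}+N^{-3/2}),$$
$$\langle y_0-y_k,z_j-z_0\rangle=\frac{\operatorname{Im}\zeta^j}\rho\,\theta\alpha Q_2(\tau)+O(\mu N^{-1}+N^{-3/2}).$$
Here $\operatorname{Re}\zeta^j<1$, $\operatorname{Im}\zeta^j>0$, $\theta\asymp N^{-1/2}$ and $Q_2(\tau)\asymp\mu^2$. So both expressions are at least $-CN^{-3/2}$, as required.

*Step 4: conclusion.* Apply Proposition 5.1, after shifting the indices, in the span of the $s_k$ and $\bar s_k$. We have $R=1+O(1/N)$. The last formula with $k=\infty$ and $j=J$ gives
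$$\Delta_{N+J+1}=g_J\ge\frac{|\zeta|^J\theta\alpha}\rho-\frac CN\ge\frac{(1-\eta)^2e^{-1/2-3\eta}}{\rho\sqrt{2\kappa N}}-\frac CN,$$
where we used $\|\phi_2'(0)\|\ge\omega$. Let $N\to\infty$ and then $\eta\to0$. □

### 5.3. The gain in the exponent must decay exponentially

**Proposition 5.3.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\varepsilon>0$, every $\rho\in(0,2)$ and all $N\ge N_0(\varepsilon,\rho)$, some ADMM instance with $\dim Y\le C\log(1/\varepsilon)$ and $R>0$ satisfies $\Delta_N\ge R^2N^{-1/2-\varepsilon}$.*

**Proof.** We superpose rotations with varying radii. In this proof, $t$ runs backward in time.

*Step 1: parameters.* Put $\delta=\varepsilon^2$. Choose $1=p_0>\dots>p_n=\varepsilon$, with $p_J=\frac12+\delta$ and $p_{J+1}=\frac12$ for some $J$, such that
$$p_{j-1}-p_j\le\begin{cases}\delta/4+(1-p_j)/8,&j\le J+1,\\ \min\{p_j/8,\ \delta+(\tfrac12-p_j)/2\},&j\ge J+2.\end{cases}\tag{27}$$
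This is possible with $n=O(\log(1/\varepsilon))$. Let $1-p_j$ grow from $\delta/4$ by factors $8/7$. Below $\frac12$, let $\frac12-p_j$ grow from $\delta$ by factors $9/8$ until $p_j=\frac14$, and then let $p_j$ decrease by factors $8/9$. The last step of each stage is shortened as needed. For small $\varepsilon$ we have $(n+2)\delta<\varepsilon/8$.

Let $\ell_j$ be the power of two in $[4N^{p_j},8N^{p_j})$, and put $\omega_j=2\pi/\ell_j$. For $j<n$, define
$$(b_j,T_j)=\begin{cases}(1,\ 4N),&j\le J,\\ \big(\ell_jN^{-1/2-(j-J+2)\delta},\ \ell_j^2N^{-2\delta}\big),&j>J.\end{cases}$$
Then $T_j\lesssim\ell_j^2$ for all $j<n$, and $\ell_j\le T_j\le T_{j-1}/2$ for $j>J$. Let
$$D(t)=N^{-\delta-1/2}t^{3/4}(1+t^2/N)^{-1/4}\asymp N^{-\delta}\sqrt{t/N}\,\min(t,N/t)^{1/4}.$$
This function satisfies $\frac14\le tD'/D\le\frac34$ and $|D''|\lesssim D/t^2$. Moreover, $b_j\lesssim D(T_j)$ for $j>J$. We need three comparisons:
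$$\min\{b_j,D(T_j)\}/T_j\gtrsim N^\delta b_j/\ell_j^2\qquad(j<n),\tag{28}$$
$$(b_j\ell_{j-1}/\ell_j)^2\lesssim N^{-\delta}b_{j-1}\min\{b_{j-1},D(T_j)\}\qquad(J<j<n),\tag{29}$$
$$D(\ell_{j+1})\lesssim N^{-\delta/2}b_j(\ell_{j+1}/\ell_j)^2\qquad(j<n).\tag{30}$$

The left side of (28) has order $N^{-1-\delta}$ for $j\le J$, where $\ell_j^2\ge N^{1+2\delta}$, and order $b_j/T_j$ for $j>J$.

In (29) with $j=J+1$, the two sides have orders $N^{-4\delta}$ and $N^{-5\delta/2}$. For larger $j$, the left side equals $N^{-2\delta}b_{j-1}^2$, and (27) gives
$$b_{j-1}\le\ell_{j-1}N^{-1/2-3\delta}\lesssim\ell_jN^{-1/2-2\delta+\frac12\min\{p_j-\delta,\ 1/2-p_j+\delta\}}\asymp D(T_j).$$

For (30), inequality (27) shows that $b_j(\ell_{j+1}/\ell_j)^2$ is $\gtrsim N^{-\delta/2-(1-p_{j+1})/4}$ when $j\le J$, and $\gtrsim N^{-1/2+3p_{j+1}/4}$ when $j>J$.

*Step 2: the curve.* Let $\varphi$ be the cutoff of Section 3, and put $t_0=\ell_n$. For $t\in[t_0,2N]$, define
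$$R_j(t)=\varphi(t/T_j)\,b_j\big(1+\log(1+D(t)/b_j)\big),\qquad c(t)=\big(R_j(t)e^{\mathrm i\omega_jt}\big)_{j<n}\in\mathbb R^{2n}.$$
We have $\|c\|\asymp1$, $R_j\lesssim b_j\log N$, $|R_j'|\lesssim D/t$ and $|R_j''|\lesssim D/t^2$. Put $\sigma_j(t)=b_j\min\{b_j,D(t)\}/t$ for $t\le T_j/2$, and $\sigma_j(t)=0$ otherwise. Each $\sigma_j$ is nonincreasing.

For $t\le T_j/2$, we have $R_j'\asymp\sigma_j/b_j$. With (28), this gives, uniformly as $N\to\infty$,
$$(R_j^2)'\gtrsim\sigma_j,\qquad (R_j')^2+\omega_j^2R_j^2=o(\sigma_j).$$
For $T_j/2<t\le T_j$, which occurs only if $j>J$, (29) gives
$$|(R_j^2)'|+(R_j')^2+\omega_j^2R_j^2\lesssim\frac{b_j^2\log^2N}{T_j}=o\big((\ell_j/\ell_{j-1})^2\sigma_{j-1}\big).$$
Consider nonnegative weights satisfying $q_j\le(\ell_{j-1}/\ell_j)^2q_{j-1}$, and put $F(t)=\sum_j\sigma_j(t)q_j$. The last two estimates imply
$$\sum_j(R_j^2)'q_j\gtrsim F,\qquad \sum_j\big((R_j')^2+\omega_j^2R_j^2\big)q_j=o(F).\tag{31}$$
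The choice $q_j=1$ yields
$$\partial_t\|c\|^2-\kappa\|c'\|^2\gtrsim\sigma_0(t)\asymp D(t)/t.\tag{32}$$

*Step 3: pairs of points.* Let $t_0\le t<t+h\le2N$, and write $\nabla$ for the increment from $t$ to $t+h$. The weights $q_j=1-\cos\omega_jh$ are allowed in (31), because $\ell_j$ divides $\ell_{j-1}$. Put $u=\max(t,h)$ and $\mathcal E=(h/u)^2D(u)D(t)/t$. The derivative bounds, together with $\omega_j^2\lesssim1/T_j$ and the vanishing of $R_j$ beyond $T_j$, give
$$|\nabla R_j|\lesssim\frac hu\,D(u),\qquad |\nabla R_j'|+\omega_j^2|\nabla R_j|\lesssim\frac hu\,\frac{D(t)}t.$$
We also have
$$\|\nabla c\|^2=\sum_j\big(R_j(t)^2+R_j(t+h)^2\big)q_j+\sum_j(\nabla R_j)^2\cos\omega_jh,$$
$$\|\nabla c'\|^2\le4\sum_j\big(R_j'(t)^2+\omega_j^2R_j(t)^2\big)q_j+2\sum_j\big((\nabla R_j')^2+\omega_j^2(\nabla R_j)^2\big).$$
Applying (31) at $t$ and $t+h$, we obtain, for some $c_0>0$,
$$\partial_t\|\nabla c\|^2-\kappa\|\nabla c'\|^2\ge c_0F(t)-C\mathcal E.\tag{33}$$

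Choose $j<n$ with $\ell_{j+1}/2\le u\le\ell_j/2$. Then $t\le T_j/2$ and $q_j\ge8(h/\ell_j)^2$. Since $D(u)/u^2$ is decreasing, (30) gives $D(u)\lesssim N^{-\delta/2}b_j(u/\ell_j)^2$. In particular $D(t)\lesssim b_j$, and
$$F(t)\gtrsim b_j\frac{D(t)}t\Big(\frac h{\ell_j}\Big)^2\gtrsim N^{\delta/2}\mathcal E.$$
Hence (33) is nonnegative for large $N$.

*Step 4: realization.* Take $H_+=H_-=\mathbb R^{2n}$ and $s_k=(c(t_0+N-k),\,c(t_0+N-k))$ for $0\le k\le N$. Then $\Theta_{ij}=0$. By (22), (32) and (33), all the $M_i$ and $M_{ij}$ are nonnegative. So Proposition 5.1 applies with $g_k=M_k/2$. The resulting $g$ is the Fitzpatrick function [7] of a finite monotone set. We have $R\asymp1$, and (32) gives
$$\Delta_N\gtrsim D(t_0)/t_0\asymp N^{-1/2-\varepsilon^2-\varepsilon/4}.$$
This exceeds $R^2N^{-1/2-\varepsilon}$ for large $N$. □

## 6. Application to multi-block optimization problems

The Proximal Multi-block Algorithm (PMA) of [13, Section 6] treats problems of the form
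$$\min\ \sum_{i=1}^qf_i(x_i)+G\Big(\sum_{i=1}^qA_ix_i\Big),$$
where the functions are proper, lower semicontinuous and convex, and the maps $A_i$ take values in $\mathbb R^p$. Put $A=\operatorname{diag}(A_1,\dots,A_q)$ and $K=(I\ \cdots\ I)$. The problem is then (P) with $f=\sum f_i$, $g=G\circ K$ and $B=-I$. PMA is iteration (1) with
$$P=\begin{pmatrix}V_1+A^*MA&0&A^*\\0&0&0\\A&0&M^{-1}\end{pmatrix},$$
where $M\succ0$ and $V_1\succeq0$ are block diagonal and $V_1+A^*MA\succ0$. This formulation has $pq$ constraints, but only $p$ enters the rate.

**Proposition 6.1.** *Let $\rho\in(0,2)$ and assume that this formulation has a saddle point $w^*$. Then PMA satisfies*
$$\Delta_k\le C(p,\rho)\,\|w^0-w^*\|_P^2\ k^{-\frac12-\frac1{1000\,p\,2^p}}\qquad(k\ge1),$$
*where the constant does not depend on the number or the dimensions of the blocks.*

**Proof.** The second row of $P$ vanishes, so $\tilde y^k\in\partial g(\tilde z^k)$. Likewise, $y^*\in\partial g(z^*)$. The function $g$ is invariant under translations by $\ker K$, so its subgradients lie in $(\ker K)^\perp$, which has dimension $p$. Thus (H$_p$) holds and Theorem 4.1 applies. □

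## 7. Conclusions

For convex problems with a saddle point, a bound on the number $m$ of coupling constraints suffices to improve the nonergodic exponent of the generalized splitting scheme, even when the primal spaces are infinite-dimensional. By Theorem 4.1 and Proposition 5.3, the supremum of the valid exponents is $\frac12+e^{-\Theta(m)}$ as $m\to\infty$. Without a bound on $m$, the exponent is $\frac12$ and the asymptotic constant is $(2e\rho(2-\rho))^{-1/2}$.

These results concern the gap at a saddle point. They do not improve the order of the constraint violation, for which $k^{-1/2}$ is already attained in fixed dimension [4]. We have not optimized $\varepsilon_m$, and we have not determined the exact exponent for any given $m$, including $m=1$.
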